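# A Short Proof That Random Toeplitz Codes Are Anytime Reliable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizing an unstable plant over a noisy channel calls for a causal code whose error probability decays exponentially in the decoding delay. Sukhavasi and Hassibi showed that a code with a random Toeplitz parity check matrix has this property with high probability, below explicit thresholds on the rate and the exponent. We prove their theorem by computing the expectation of a single sum, with no estimate of minimum distances or weight distributions. For Bernoulli($p$) entries we obtain their stated thresholds for every block length when $p=1/2$, and for all sufficiently large block lengths when $p<1/2$. Examples show that the statement can fail outside these cases. We also give a short proof of their sufficient conditions for stabilizing a controllable and observable plant with bounded noise and scalar measurements.

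## I. Introduction

A controller that receives its measurements over a noisy channel cannot wait for the end of a long block code. An error made $d$ steps ago has been amplified exponentially in $d$ by the plant, so its probability must be exponentially small in $d$. Sahai and Mitter [1] formalized this requirement as anytime reliability. The tree codes of Schulman [2] are its combinatorial counterpart. Explicit tree codes of constant rate and distance were found only recently [3], [4].

The main theorem of Sukhavasi and Hassibi [5, Theorem 3.2] says that anytime reliable linear codes are abundant: a random Toeplitz parity check matrix defines one with high probability. Their proof appears in the companion paper [6]. It bounds the minimum distance at each delay and the number of codewords at each weight and delay. It then optimizes an entropy expression, takes union bounds, and converts the result into an error probability. The long version [7] improves the thresholds for uniform entries, using the same weight distributions and an extension of a block coding result of Barg and Forney [8].

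Khina, Halbawi and Hassibi [9] give a shorter argument for uniform generator matrices. It starts from a known ensemble error bound for convolutional codes and yields the random coding exponent. At low rates that exponent is smaller than the one in [5], so this argument does not recover the theorem.

The contributions of this paper are the following.

1. We prove the abundance theorem with one sum over all delays and all codewords. The code is reliable if the sum is below one, and the binomial theorem bounds its expectation by a geometric series.
2. For sparse matrices, the exponent stated in [5] is larger than the one that follows from [6, Theorem 4.2]. One further counting step proves the larger exponent for large block lengths. It can fail for small ones.
3. We prove the stabilizability conditions [5, Theorems 5.1 and 5.2] from one linear recursion, without propagating uncertainty sets.

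The main device is classical. Raising the terms of a union bound to a power $s\le1$ is Gallager's expurgation technique [10]. Viterbi and Odenwalder [11] used it for time-varying convolutional codes, and it also appears in work on typical random codes [12], [13]. Our observation is that, for the Toeplitz ensemble, it replaces the entire distance analysis.

Section II fixes the notation. Sections III and IV state the results on codes and on control, and Section V proves them. The counterexamples are in the Appendix.

## II. Problem Setup

We use the following notation.

1. Logarithms are to base 2. The binary entropy function is $h$, and $h^{-1}$ is its inverse with values in $[0,1/2]$.
2. $|c|$ is the Hamming weight of a binary word $c$, and $x^{(i)}$ is the $i$th component of a vector $x$.
3. $\lambda(F)$ is the spectral radius of $F$, and $\overline F$ is the matrix with entries $|F_{ij}|$.

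As in [5], the plant has scalar measurements and is in observer canonical form:

$$x_{t+1}=Fx_t+Bu_t+w_t,\qquad y_t=x_t^{(1)}+v_t,\qquad t\ge1. \tag{1}$$

Here $Fx=Nx-a\,x^{(1)}$, where $a=(a_1,\dots,a_m)^T$ and $N$ is the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. We assume $\lambda(F)>1$. The initial state $x_1$ and the noises $w_t,v_t$ are bounded by known constants and are independent of the channel noise.

At time $t$ an observer forms a message $b_t\in\{0,1\}^k$ from $y_1,\dots,y_t$. An encoder maps $b_1,\dots,b_t$ to a block $c_t\in\{0,1\}^n$. The rate is $R=k/n\in(0,1)$. The block is sent, without feedback, over a memoryless binary-input channel with transition law $W$ and Bhattacharyya parameter

$$\zeta=\int\sqrt{W(z|0)\,W(z|1)}\,dz .$$

The integral is a sum for discrete outputs. We exclude the trivial cases $\zeta\in\{0,1\}$, and we do not need the channel to be symmetric.

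From the outputs up to time $t$, the decoder forms estimates $\hat b_{\tau|t}$ for $\tau\le t$, and the controller then chooses $u_{t+1}$. Let $P^e_{t,d}$ be the probability that the earliest wrong estimate has index $t-d+1$, maximized over all fixed message sequences.

**Definition 1 (Anytime reliability).** For $\beta>0$, an encoder-decoder pair is $(R,\beta,d_o)$-anytime reliable, with constant $\eta$, if

$$P^e_{t,d}\le\eta\,2^{-n\beta d}\qquad\text{for all } t\ge d\ge d_o .$$

It is $(R,\beta)$-anytime reliable if this holds for some $d_o$ and $\eta$.

## III. Linear Anytime Codes

### A. Time Invariant Codes

Put $\bar n=n-k$. Binary $\bar n\times n$ matrices $H_1,H_2,\dots$ define a code through the parity checks

$$H_\tau c_1+H_{\tau-1}c_2+\dots+H_1c_\tau=0 \pmod 2,\qquad \tau\ge1. \tag{2}$$

**Definition 2 (The ensemble $\mathbb{TZ}_p$ [5]).** Let $0<p<1$. The matrix $H_1$ is fixed and has rank $\bar n$. All entries of $H_2,H_3,\dots$ are independent Bernoulli($p$) variables.

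To encode, fix $\bar n$ linearly independent columns of $H_1$. Place $b_\tau$ in the other $k$ positions of $c_\tau$ and solve (2) for the rest. This is a causal linear bijection between messages and codewords. Decoding is by maximum likelihood, with any rule for ties.

### B. The Abundance Theorem

Define

$$\kappa_p=(1-R)\log\frac1{\max\{p,1-p\}},$$

so that $\kappa_{1/2}=1-R$.

**Theorem 3.1 (Abundance of time invariant codes).** Fix $p,R,\beta,\zeta$, and suppose that

$$\log(1+\zeta)<\kappa,\qquad \beta<h^{-1}(\kappa)\,\log\frac{2^\kappa-1}{\zeta}. \tag{3}$$

A code drawn from $\mathbb{TZ}_p$ is $(R,\beta,d_o)$-anytime reliable with probability at least $1-2^{-\Omega(nd_o)}$ in each of the following cases:

- (a) $\kappa=\kappa_p$ and $n$ is arbitrary;
- (b) $\kappa=1-R$ and $n\ge n_o(p,R,\beta,\zeta)$.

Precisely, there are $\alpha>0$ and an integer $D$, depending only on $p,R,\beta,\zeta$, such that for $d_o\ge D$ reliability with $\eta=1$ fails with probability at most $2^{-\alpha nd_o}$. With $\eta=2^{n\beta D}$ the same bound holds for every $d_o\ge1$, since delays below $D$ then impose no condition.

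The hypotheses stated in [5, Theorem 3.2] are

$$R<1-\frac{\log(1+\zeta)}{\log(1/(1-p))},\qquad 
\beta<h^{-1}(1-R)\,\log\frac{(1-p)^{-(1-R)}-1}{\zeta}. \tag{4}$$

For $p=1/2$ this is exactly case (a), which also gives the finite horizon result [5, Theorem 3.1]. For $p<1/2$ we have $(1-p)^{-(1-R)}<2^{1-R}$. Thus (4) implies (3) with $\kappa=1-R$, and case (b) applies. The Appendix shows that (4) is not sufficient if $p$ may be close to 1, or if $p<1/2$ and $n$ may be small.

For $p\le1/2$, case (a) alone gives all the rates and exponents that follow from [6, Theorem 4.2]. Case (b) says more than (4): for large $n$, every fixed density $p$ attains the thresholds of $p=1/2$.

## IV. Sufficient Conditions for Stabilizability

**Theorem 4.1 (No feedback to the observer).** Under the assumptions of Section II, suppose that $(F,B)$ is controllable and

$$R>\frac1n\log\sum_{i=1}^m|a_i|,\qquad \beta>\frac2n\log\lambda(F). \tag{5}$$

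Then, for any $(R,\beta)$-anytime reliable encoder-decoder pair, there are an observer that sees only the measurements and a controller such that $\sup_t\mathbb E\|x_t\|^2<\infty$.

This contains [5, Theorem 5.1], which has the same rate condition and has $\lambda(\overline F)\ge\lambda(F)$ in the exponent condition. It also contains [5, Theorem 5.2], where the observer is given the control inputs. The rate condition there requires all roots of

$$z^m-2^{-nR}\sum_{i=1}^m|a_i|z^{m-i}$$

to lie in the open unit disc. The polynomial must then be positive at $z=1$, which is the rate condition in (5).

For the limiting case of [5], write the eigenvalues of $F$ as $\mu_i^n$. Since $\sum_i|a_i|\le\prod_i(1+|\mu_i|^n)$, condition (5) holds whenever

$$R>\sum_{i:|\mu_i|>1}\log|\mu_i|+\frac mn,\qquad \beta>2\log\max_i|\mu_i| .$$

As $n\to\infty$ these become the limiting thresholds of [5].

## V. Proofs of Theorems 3.1 and 4.1

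### A. Proof of Theorem 3.1(a)

Let $\mathcal C_d$ be the set of words $c=(c_1,\dots,c_d)$ that have $c_1\ne0$ and satisfy (2) for $\tau\le d$. The two standard bounds below are also the starting point of [6].

**Lemma 5.1.** For every code, $P^e_{t,d}\le\sum_{c\in\mathcal C_d}\zeta^{|c|}$. For every word $c$, the probability over $\mathbb{TZ}_p$ that $c\in\mathcal C_d$ is at most $2^{-\kappa_pn(d-1)}$.

*Proof.* Suppose the earliest error has index $t-d+1$. Since (2) is shift invariant, the decoded and transmitted words differ by $(0,\dots,0,c)$ for some $c\in\mathcal C_d$. A given competitor can be chosen only if its likelihood ratio to the transmitted word is at least 1. The square root of that ratio is a product of $|c|$ independent factors of mean $\zeta$, so this has probability at most $\zeta^{|c|}$. Summing over $c$ gives the first bound.

For the second, we may assume $c_1\neq0$. Let $\tau\ge2$ and condition on $H_2,\dots,H_{\tau-1}$. Then (2) prescribes the value of $H_\tau c_1$. The $\bar n$ bits of this vector are independent, and each is a nonempty sum of independent Bernoulli($p$) bits. So each takes its prescribed value with probability at most $\max\{p,1-p\}$. Multiply over $\tau=2,\dots,d$. ∎

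The next lemma is the only place where the form of (3) is used.

**Lemma 5.2 (Choice of the power).** If $\kappa\in(0,1)$ satisfies (3), there is an $s\in(0,1]$ with

$$\gamma:=\kappa-s\beta-\log(1+\zeta^s)>0 .$$

*Proof.* Put $\delta=h^{-1}(\kappa)\in(0,1/2)$ and $X=2^\kappa-1\in(\zeta,1)$. If $\zeta\le\delta/(1-\delta)$, define $s$ by $\zeta^s=\delta/(1-\delta)$. Then

$$\kappa-\log(1+\zeta^s)=h(\delta)+\log(1-\delta)=s\delta\log(1/\zeta)>s\beta .$$

Otherwise $\delta<\zeta/(1+\zeta)$, and we take $s=1$. By Bernoulli's inequality,

$$2^\beta<(X/\zeta)^\delta\le1+\delta\,\frac{X-\zeta}{\zeta}\le1+\frac{X-\zeta}{1+\zeta}=\frac{2^\kappa}{1+\zeta}.\qquad∎$$

Now take $s$ and $\gamma$ from Lemma 5.2 with $\kappa=\kappa_p$, and consider

$$S=\sum_{d\ge d_o}\ \sum_{c\in\mathcal C_d}\bigl(2^{n\beta d}\zeta^{|c|}\bigr)^s. \tag{6}$$

If $S<1$, each number in parentheses is below 1, and so is at most its own $s$th power. Lemma 5.1 then gives $2^{n\beta d}P^e_{t,d}\le S<1$ for all $t\ge d\ge d_o$. The code is therefore reliable, with $\eta=1$, unless $S\ge1$. By Markov's inequality, Lemma 5.1 and the binomial theorem,

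$$P(S\ge1)\le\mathbb ES\le\sum_{d\ge d_o}2^{-\kappa_pn(d-1)}\,2^{sn\beta d}\,(1+\zeta^s)^{nd}
=\frac{2^{\kappa_pn}\,2^{-\gamma nd_o}}{1-2^{-\gamma n}} . \tag{7}$$

This is at most $2^{-\gamma nd_o/2}$, for every $n$, once $\gamma d_o/2\ge1-\log(1-2^{-\gamma})$. ∎

### B. Proof of Theorem 3.1(b)

We use the same sum, with $s$ and $\gamma$ given by Lemma 5.2 for $\kappa=1-R$. The additional idea is that a word occupying many coordinates sees almost unbiased checks. This effect is familiar from sparse block codes [14], [15].

A sum modulo 2 of $L$ independent Bernoulli($p$) bits takes either value with probability at most $q_L=(1+|1-2p|^L)/2$. Since $q_L\to1/2$, we can fix $L$ and $\theta\in(0,1/2)$ with

$$(1-2\theta)(1-R)\log(1/q_L)\ge1-R-\gamma/2 .$$

Let $d_o\ge2/\theta$ and $\ell=\lceil\theta d_o\rceil$, so that $2\le\ell\le2\theta d_o$. Call a word *wide* if the supports of $c_1,\dots,c_\ell$ together contain at least $L$ of the $n$ coordinates. Call it *narrow* otherwise.

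*Narrow words.* There are at most $n^L2^{L\ell}\le(2n)^{L\ell}$ narrow words with $\ell$ blocks. Choose $n_o$ so that $L\log(2n)\le\kappa_pn/4$ for all $n\ge n_o$. By Lemma 5.1, the probability that $\mathcal C_\ell$ contains a narrow word is at most

$$(2n)^{L\ell}\,2^{-\kappa_pn\ell/2}\le2^{-\kappa_p\theta nd_o/4}.$$

Outside this event only wide words occur in (6), because the first $\ell$ blocks of a word in $\mathcal C_d$ form a word in $\mathcal C_\ell$.

*Wide words.* Fix a wide word $c$ with $d\ge d_o$ blocks, and $L$ coordinates that it uses in its first $\ell$ blocks. For each such coordinate $j$, let $\nu_j\le\ell$ be the first index with $c_{\nu_j}^{(j)}=1$. Order the scalar checks in (2) by $\tau$ and then by row.

For $\tau>\ell$, the check in row $i$ contains the $L$ random entries $(H_{\tau-\nu_j+1})_{ij}$. By the minimality of $\nu_j$, none of them occurs in an earlier check. Given all other entries, this check therefore holds with probability at most $q_L$. As $d-\ell\ge(1-2\theta)d$,

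$$P(c\in\mathcal C_d)\le q_L^{\bar n(d-\ell)}\le2^{-(1-R-\gamma/2)nd}.$$

As in (7), the wide words contribute at most $\sum_{d\ge d_o}2^{-\gamma nd/2}$ to $\mathbb ES$. Applying Markov's inequality to their part of $S$ gives

$$P(S\ge1)\le2^{-\kappa_p\theta nd_o/4}+\frac{2^{-\gamma nd_o/2}}{1-2^{-\gamma/2}}=2^{-\Omega(nd_o)}.\qquad∎$$

*Remark.* Both parts use (3) only through $\gamma>0$. Theorem 3.1 therefore holds for all

$$0<\beta<\sup_{0<s\le1}\frac{\kappa-\log(1+\zeta^s)}{s}.$$

For $\kappa=1-R$ this is Gallager's expurgated exponent. For $p=1/2$ and symmetric channels, that improvement is contained in [7, Theorem 6.2].

### C. Proof of Theorem 4.1

The scheme is ordinary predictive quantization, with controls coarse enough for the observer to read them from the measurements. Passing information to the observer through the plant is an idea used by Sahai and Mitter [1], [16]. It may worsen the control cost, which is why [7] avoids it, but it costs nothing in rate or exponent.

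Write $x_t=x_t^o+x_t^u$, where $x_1^u=0$ and $x^u_{t+1}=Fx^u_t+Bu_t$. The controller knows $x_t^u$. The uncontrolled state $x_t^o$ and its measurement $y_t^o=(x_t^o)^{(1)}+v_t$ do not depend on the controls.

*Quantization.* Split $[-2^{k-1}\Delta,2^{k-1}\Delta]$ into $2^k$ cells of width $\Delta$, and let $Q$ map each cell to its midpoint. Starting from $\xi_1=0$, define

$$r_t=Q\bigl(y_t^o-\xi_t^{(1)}\bigr),\qquad \xi_{t+1}=F\xi_t-a\,r_t . \tag{8}$$

The message $b_t$ is the index of $r_t$. Let $e_t=x_t^o-\xi_t$, and let $\varepsilon_t=r_t-e_t^{(1)}-v_t$ be the quantization error. Then

$$e_{t+1}=Ne_t+a(v_t+\varepsilon_t)+w_t .$$

We have $N^m=0$ and $(N^{i-1}a)^{(1)}=a_i$. So if $|\varepsilon_\tau|\le\Delta/2$ for all $\tau<t$, then

$$\bigl|y^o_t-\xi_t^{(1)}\bigr|=\bigl|e_t^{(1)}+v_t\bigr|\le\frac\Delta2\sum_{i=1}^m|a_i|+C\le2^{k-1}\Delta . \tag{9}$$

Here $C$ is independent of $t$ and $\Delta$, and the last inequality holds for large $\Delta$ by (5). Fix such a $\Delta$. By induction the quantizer never overflows, and $e_t$ is uniformly bounded.

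*Recovering $y_t^o$.* Each eigenvalue of the companion matrix $F$ has one left eigenvector $\psi$ up to scale, and $\psi B\ne0$ by controllability. Choose a real vector $\omega$ outside the finitely many proper subspaces $\{\omega:\psi B\omega=0\}$, and put $g=B\omega$. By the eigenvector test, $(F,g)$ is controllable. We use only controls $u_t=\omega\sigma_t$ with $\sigma_t\in\Lambda\mathbb Z$, and we set $\sigma_t=0$ for $t\le0$.

Let $\phi_i=(F^{i-1}g)^{(1)}$. By observability there is a first $j\ge1$ with $\phi_j\ne0$. Choose $\Lambda>2^k\Delta/|\phi_j|$. We have

$$y_t-\xi_t^{(1)}-\sum_{i>j}\phi_i\sigma_{t-i}=\phi_j\sigma_{t-j}+\bigl(y_t^o-\xi_t^{(1)}\bigr).$$

By induction on $t$, the observer knows the left side. By (9), rounding it to $\phi_j\Lambda\mathbb Z$ reveals $\sigma_{t-j}$, and hence $y_t^o$. So the observer can run (8). The messages depend only on $x_1$ and the noises $w,v$. They are thus independent of the channel noise, and Definition 1 applies in closed loop.

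*Estimation and control.* At time $t$ the controller reruns the linear recursion in (8) from the start with the decoded midpoints, and obtains $\hat\xi_{t+1}$. Fix $\rho$ with $\lambda(F)<\rho<2^{n\beta/2}$. If the earliest error has index $t-d+1$, only the last $d$ inputs to the recursion can be wrong, each by at most $2^k\Delta$. Then $\|\xi_{t+1}-\hat\xi_{t+1}\|\le C'\rho^d$ for a constant $C'$. After enlarging $\eta$ to cover $d<d_o$, we get

$$\mathbb E\|\xi_{t+1}-\hat\xi_{t+1}\|^2\le\eta\,C'^2\sum_{d\ge1}\rho^{2d}2^{-n\beta d}<\infty .$$

With $\hat\xi_1=0$, the estimate $\hat x_t=\hat\xi_t+x_t^u$ therefore has uniformly bounded mean squared error.

Choose a row vector $K$ with $\lambda(F+gK)<1$, and let $\sigma_t$ be a point of $\Lambda\mathbb Z$ nearest to $K\hat x_t$. Then

$$x_{t+1}=(F+gK)x_t+g(\sigma_t-Kx_t)+w_t .$$

This is a stable recursion whose input is uniformly bounded in mean square. The triangle inequality in $L^2$ gives $\sup_t\mathbb E\|x_t\|^2<\infty$. ∎

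## VI. Conclusion

The abundance of anytime reliable Toeplitz codes follows from the expectation of the single sum (6). For large block lengths, the same sum shows that matrices of any fixed density attain the thresholds (3) of the uniform ensemble. When the rate and exponent also satisfy (5), these codes stabilize any controllable plant of the form (1).

The argument rests on the union bound, so it is confined to rates below $1-\log(1+\zeta)$. We have not treated higher rates, for which see [7], [9]. Nor have we revisited the erasure decoder, the refinement for the binary symmetric channel, or the ellipsoidal rate conditions of [5].

## Appendix

Both examples use the binary erasure channel, whose erasure probability equals $\zeta$.

### A. Condition (4) with $p$ Close to One

Fix $R>1-\zeta$. For $p$ close enough to 1, (4) holds with some $\beta>0$. An $(R,\beta)$-anytime reliable code would recover the first $t-\lceil\sqrt t\rceil$ messages from $nt$ channel uses, with error probability tending to zero. This contradicts the converse to the channel coding theorem, since the capacity is $1-\zeta$.

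### B. Condition (4) with $p<1/2$ and Small $n$

Take $n=2$, $k=1$, $p=0.1$ and $H_1=[1\ \ 1]$. Write $H_\tau=[f_\tau\ \ f'_\tau]$. The sequence $c_\tau=(f'_\tau,f_\tau)^T$ satisfies (2), because every product occurs twice, and it has $c_1\ne0$. By the strong law of large numbers, its first $d$ blocks almost surely have weight $(0.1+o(1))nd$.

If all the nonzero positions in these blocks are erased, this codeword cannot be distinguished from the zero codeword. For one of the two, the first message is then decoded wrongly with probability at least $1/2$. Hence, for almost every code,

$$P^e_{d,d}\ge\tfrac12\,\zeta^{(0.1+o(1))nd}.$$

So almost surely no exponent $\beta>0.1\log(1/\zeta)$ is attained, whatever $\eta$ and $d_o$ may be. But $h(0.1)<1/2$, so $h^{-1}(1-R)>0.1$, and (4) admits such an exponent when $\zeta$ is small enough.
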